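# Learning the coupling: the oracle complexity of block-smooth non-convex finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step-sizes of proximal alternating linearized minimization (PALM) depend only on the smoothness $L$ of the loss within each block of variables. The guarantees for its variance-reduced version, SPRING, depend on a joint Lipschitz constant that can be arbitrarily larger. We determine the cost of dropping joint smoothness. Consider $n$ components, one block of unrestricted dimension, and a fixed number of further blocks of dimensions $m_2,\dots,m_\ell$. Let $D=\prod_{t\ge2}(m_t+1)$ and $T=L\Delta/\epsilon^2$, where $\Delta$ is the initial gap. We prove that the randomized oracle complexity of finding an $\epsilon$-critical point is
$$\Theta\big(\min\{\,nT,\ \ nD+\sqrt n\,T\log D\,\}\big).$$
Thus a coupling of any strength costs an additive $nD$ and a factor $\log D$, and both are necessary. The algorithm rests on a structure theorem: a function that is smooth in each block is multi-affine up to a remainder with log-Lipschitz gradient.

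## 1 Introduction

Block methods can take long steps even when the blocks interact strongly. Adding a bilinear term $\langle x,Ay\rangle$ to a loss $F(x,y)$ does not affect the step-sizes of PALM [4], however large $A$ is.

Existing variance-reduced block methods lose this property. Their estimators reuse old gradients, and a step in one block can change the gradients in the others by an arbitrary amount. The analysis of SPRING by Driggs, Tang, Liang, Davies and Schönlieb [10] therefore uses both block constants and a joint Lipschitz constant $M$, and its complexity bounds involve the largest of them.

We ask what variance reduction can achieve from the block constants alone, and how the answer depends on the sizes of the blocks. These sizes are often very unequal. In the blind deblurring experiments of [10], one block is a $256\times256$ image and the other is an $11\times11$ kernel.

### 1.1 Block-smooth finite sums

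Fix $\ell\ge2$ and write $z=(z^1,\dots,z^\ell)$ with $z^t\in\mathbb R^{m_t}$. We study the multi-block problem of [10],
$$\min_z\ \Phi(z)=F(z)+R(z),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad R(z)=\sum_{t=1}^\ell R_t(z^t),$$
under three assumptions.

- **(A.1)** Each $R_t$ is proper, lower semicontinuous and bounded below.
- **(A.2)** Each $F_i$ is *block $L$-smooth*: it is $C^1$, and $\nabla_tF_i$ is $L$-Lipschitz in $z^t$ when the other blocks are fixed.
- **(A.3)** $\Phi(0)-\inf\Phi\le\Delta$.

A point $z\in\operatorname{dom}\Phi$ is *$\epsilon$-critical* if $\operatorname{dist}(0,\mathcal G_{1/(4L)}(z))\le\epsilon$, where
$$\mathcal G_\gamma(z)=\gamma^{-1}\big(z-\operatorname{prox}_{\gamma R}(z-\gamma\nabla F(z))\big).$$
This is the gradient map of [10], except that all partial gradients are evaluated at the same point, so that the definition does not refer to an algorithm. If $R=0$, it equals $\nabla F(z)$.

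An oracle call at $(i,z)$ returns $F_i(z)$ and $\nabla F_i(z)$. The regularizers and all parameters are known. Given $n,L,\Delta,\epsilon$ and $m_2,\dots,m_\ell$, let $\mathcal Q$ be the least number such that, for every $m_1$, some randomized algorithm makes at most $\mathcal Q$ calls and returns an $\epsilon$-critical point with probability at least $2/3$ on every instance. Set
$$T=\frac{L\Delta}{\epsilon^2},\qquad D=\prod_{t=2}^\ell(m_t+1),\qquad\lambda=\log_2D .$$

### 1.2 A stochastic block method

Our method makes PALM-type updates with a gradient estimate $v_k$. It updates a block only if the proposed move is longer than a threshold $r$, and it divides each move into steps of length at most $r$.

> **Algorithm 1.** Input $r>0$ and $K\in\mathbb N$. Set $z_0=0$ and $k=0$. While $k<K$:
>
> 1. Compute $p$ with $z_k+p\in\operatorname{prox}_{R/(2L)}\big(z_k-v_k/(2L)\big)$.
> 2. If $\|p^t\|\le r$ for all $t$, *mark* the index $k$, set $z_{k+1}=z_k$, and increase $k$ by one.
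> 3. Otherwise choose $t$ with $\|p^t\|>r$ and let $s=\lceil\|p^t\|/r\rceil$. Form $z_{k+1},\dots,z_{k+s}$ by repeatedly adding $p^t/s$ to block $t$, and increase $k$ by $s$.
>
> Return $z_k$ for a uniformly random marked $k$, or $z_0$ if no index is marked.

The estimate $v_k$ is computed at every index $k<K$, including the intermediate ones in step 3. The estimator, defined in Section 2, keeps a model of each $F_i$ that is *multi-affine*, meaning affine in each block separately. It uses these models as control variates and improves them as it samples.

### 1.3 Contributions

**Theorem 1.1.** *There is $T_0=T_0(\ell)$ such that, for all $n,m_2,\dots,m_\ell\ge1$ and $T\ge T_0$,*
$$\mathcal Q=\Theta\big(\min\{nT,\ nD+\sqrt n\,T\log D\}\big),$$
*with constants depending only on $\ell$. The upper bound allows non-convex regularizers and uses no function values. The lower bound holds for $C^\infty$ components and regularizers that are indicators of convex sets.*

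The theorem has three consequences.

- If $m_2,\dots,m_\ell$ are bounded, the complexity is $\Theta(n+\sqrt n\,T)$. This is the complexity for jointly $L$-smooth components, although here $M$ may be infinite.
- The gain over full gradients is unbounded exactly when $D=o(T)$ and $\log D=o(\sqrt n)$. With three or more blocks, the relevant quantity is the *product* of the smaller dimensions.
- The dimensions still matter as $\epsilon\to0$. The coefficient of $T$ is $\Theta(\min\{n,\sqrt n\log D\})$, because the coupling can change along the trajectory and must then be learned again.

### 1.4 Prior Art

For jointly $M$-smooth components, recursive estimators [11, 15, 16] give complexity $O(n+\sqrt nM\Delta/\epsilon^2)$. SPRING [10] brings this rate to alternating methods with non-convex regularizers, and Hertrich and Steidl [13] add inertia. Cai, Song, Wright and Diakonikolas [7] replace $M$ by finer matrix-valued constants, which still bound the interaction between blocks. These guarantees deteriorate as the coupling grows. We know of no earlier bound below the full-gradient bound $O(nT)$ under (A.1)–(A.3) alone.

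Peng, Tang and Jia [17] recently proved the matching lower bound for individually $M$-smooth components and all randomized algorithms. In our setting it gives $\Omega(n+\sqrt nT)$. Theorem 1.1 exceeds this by factors as large as $\sqrt n$. Like [17], we use a chain of smoothly gated stages, in the tradition of [8], in which a stage costs $\Omega(n)$ calls and the components have curvature $\sqrt n$. Our construction must also keep most of this curvature out of the diagonal blocks while reusing a small block at every stage. Conditioning on matrix-vector products is a standard device in lower bounds, as in [5].

The estimator also draws on earlier ideas. Hessian-based control variates appear in [12], and tree-structured recursive estimators in [2, 3]. Our model update is of Broyden type [6], and we analyze it by the least-mean-squares argument of [9]. In fixed dimension, it is classical that separate smoothness implies joint smoothness with a logarithmic loss; see [14]. Theorem 3.1 identifies the part that must be subtracted, and gives a constant independent of $m_1$ and logarithmic in the other dimensions.

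## 2 Preliminaries

**Notation.** The letter $C$ denotes positive constants that depend only on $\ell$ and may change between occurrences. We write $a\gtrsim b$ for $a\ge b/C$. Let $\|z\|_\infty=\max_t\|z^t\|$ and $\mathbb B(a,\rho)=\{z:\|z-a\|_\infty\le\rho\}$. A vector in one block is identified with its extension by zeros. Finite differences are written $\delta_uf(z)=f(z+u)-f(z)$.

**Multi-affine models.** Fix an anchor $a$ and a radius $\rho$, and put $\zeta=(z-a)/\rho$. A multi-affine function vanishing at $a$ has a unique expansion
$$P(z)=\rho^2\sum_{\emptyset\ne I\subseteq\{1,\dots,\ell\}}\Theta_I[(\zeta^t)_{t\in I}]$$
in multilinear forms $\Theta_I$. We give these functions the Euclidean norm $\|P\|^2=\sum_I\|\Theta_I\|_F^2$. On $\mathbb B(a,\rho)$, the Hessian of $P$ has norm at most $\ell\sum_I\|\Theta_I\|_F$. Hence, with $C_0=\ell2^{\ell/2}$,
$$\|\nabla P(z)-\nabla P(z')\|\le C_0\|P\|\,\|z-z'\|\qquad\text{for }z,z'\in\mathbb B(a,\rho).\tag{1}$$

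For a $C^1$ function $f$, define the model $\mathcal If$ as follows. For $I=\{s<t_1<\dots<t_k\}$ and coordinate vectors $e_1,\dots,e_k$ of blocks $t_1,\dots,t_k$, set
$$\Theta_I[\,\cdot\,,e_1,\dots,e_k]=\rho^{-1}\delta_{\rho e_1}\cdots\delta_{\rho e_k}\nabla_sf(a).\tag{2}$$
The map $\mathcal I$ is linear, and substitution shows that $\mathcal IP=P$ for every $P$ as above. There are at most $2D$ vectors of the form (2). No difference is taken in block 1, so all of them can be computed from $\nabla f$ at $D$ points of $\mathbb B(a,\rho)$.

**The estimator.** Let $H=2^J\le\sqrt n$, with $J\ge0$ an integer, and let $\rho=DHr$. At index $k$, proceed as follows.

1. If $DH$ divides $k$, set $a=z_k$ and $P_i=\mathcal IF_i$ for all $i$.
2. If $H$ divides $k$, set $v_k=\nabla F(z_k)$.
3. If $H$ does not divide $k$, let $2^j$ be the largest power of two dividing $k$. Put $k'=k-2^j$, and let $\mathcal A$ be the linear map $P\mapsto\nabla P(z_k)-\nabla P(z_{k'})$. Repeat the following $b_j=\lceil n(2^j/H)^{3/2}\rceil$ times, each time with a fresh uniform index $i$:
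$$e=\nabla F_i(z_k)-\nabla F_i(z_{k'})-\mathcal AP_i,\qquad g=e+\frac1n\sum_{i'}\mathcal AP_{i'},\qquad P_i\leftarrow P_i+\frac{\mathcal A^*e}{(C_02^jr)^2}.$$
Let $v_k$ be $v_{k'}$ plus the average of the $b_j$ vectors $g$.

**Proposition 2.1 (Variance bound).** *Assume (A.2). Suppose that $z_{k+1}$ is determined by the draws up to index $k$, and that $\|z_{k+1}-z_k\|\le r$. If $DH$ divides $K$, the estimator makes at most $7nK/H$ calls for the indices $k<K$, and*
$$\frac1K\sum_{k<K}\mathbb E\|v_k-\nabla F(z_k)\|^2\le C\,\frac{\lambda^2H^2}{n}\,L^2r^2 .$$

The proof is in Appendix A.

### 2.1 Elementary Lemmas

Comparing proximal steps of two different lengths, as in [10], allows us to treat non-convex regularizers.

**Lemma 2.2.** *Let $z\in\operatorname{dom}\Phi$, $z+p\in\operatorname{prox}_{R/(2L)}(z-v/(2L))$ and $e=v-\nabla F(z)$. Then, for each $t$,*
$$\Phi(z+p^t)\le\Phi(z)-\tfrac L4\|p^t\|^2+\tfrac1L\|e\|^2 .$$
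*Moreover, every element of $\mathcal G_{1/(4L)}(z)$ has norm at most $4L\|p\|+4\|e\|$.*

*Proof.* Since $R$ is separable, $\langle v^t,p^t\rangle+L\|p^t\|^2+R_t(z^t+p^t)\le R_t(z^t)$. With (A.2), this gives $\Phi(z+p^t)\le\Phi(z)-\frac L2\|p^t\|^2+\|e\|\|p^t\|$. Young's inequality proves the first claim.

Let $\hat p$ minimize $\langle\nabla F(z),\cdot\rangle+2L\|\cdot\|^2+R(z+\cdot)$. Test the minimality of $p$ against $\hat p$, test that of $\hat p$ against $p$, and add. The result is $L(\|\hat p\|^2-\|p\|^2)\le\langle e,\hat p-p\rangle$. Therefore $\|\hat p\|\le\|p\|+\|e\|/L$. ∎

**Lemma 2.3.** *Let $\mathcal A$ be a linear map between Euclidean spaces, and let $\eta>0$ satisfy $\eta\|\mathcal A\|^2\le1$. If $e=\mathcal A(P^\star-P)+e^\star$ and $P^+=P+\eta\mathcal A^*e$, then*
$$\|P^+-P^\star\|^2\le\|P-P^\star\|^2-\tfrac\eta2\|e\|^2+2\eta\|e^\star\|^2 .$$

*Proof.* Expanding the square bounds the left side by $\|P-P^\star\|^2+2\eta\langle e^\star-e,e\rangle+\eta\|e\|^2$. Now use $2\langle e^\star,e\rangle\le\frac12\|e\|^2+2\|e^\star\|^2$. ∎

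## 3 The structure of block-smooth functions

Multi-affine functions are block $0$-smooth, so (A.2) gives no control over them. The next theorem shows that it controls everything else up to a logarithm.

**Theorem 3.1.** *Let $f$ be block $L$-smooth on $\mathbb B(a,8D\rho)$. There is a multi-affine $P$ with $P(a)=0$ such that $h=f-P$ satisfies $\nabla h(a)=0$ and*
$$\|\nabla h(z)-\nabla h(z')\|\le CL\tau\log_2(D\rho/\tau)$$
*whenever $z,z'\in\mathbb B(a,\rho)$ and $\|z-z'\|_\infty\le\tau\le\rho$.*

**Remark 3.2.** The logarithm in $\tau$ is needed. The classical example $xy\log(x^2+y^2)$ has bounded pure second derivatives and an unbounded mixed derivative.

*Proof.* Translate and rescale so that $a=0$ and $L=\rho=1$. Put $\Omega=8D$.

Let $g$ be any block $1$-smooth function. If $u,u'$ lie in the same block, then $|\delta_u\delta_{u'}g|\le\|u\|\|u'\|$. Let $k\in\{2,3\}$, and let $u_1,\dots,u_k$ be single-block vectors of norm at most $\tau$. Expanding with $\delta_{2u}=2\delta_u+\delta_u^2$ gives
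$$|\delta_{2u_1}\cdots\delta_{2u_k}g-2^k\delta_{u_1}\cdots\delta_{u_k}g|\le C\tau^2,\tag{3}$$
because every remaining term contains some $\delta_{u_j}^2$.

*Step 1: a crude approximation.* For $t\ge2$, let $\Pi_t$ be affine interpolation in block $t$ at $0$ and at $\Omega$ times the coordinate vectors. In the supremum norm on $\mathbb B(0,\Omega)$, this operator has norm at most $1+2\sqrt{m_t}$. It fixes the first-order Taylor polynomial of $f$ in block $t$ at $z^t=0$, which is within $\Omega^2/2$ of $f$. Hence $|f-\Pi_tf|\le C\sqrt{m_t}\,\Omega^2$.

Let $f^{\rm lin}$ be the corresponding Taylor polynomial in block 1. Then $P_0=\Pi_2\cdots\Pi_\ell f^{\rm lin}$ is multi-affine, and
$$f-P_0=\sum_{t=2}^\ell\Pi_2\cdots\Pi_{t-1}(f-\Pi_tf)+\Pi_2\cdots\Pi_\ell(f-f^{\rm lin}).$$
So $g=f-P_0$ is block $1$-smooth and satisfies $|g|\le C\sqrt D\,\Omega^2$ on $\mathbb B(0,\Omega)$.

*Step 2: third differences.* Let $z\in\mathbb B(0,\sqrt D)$, and let $u_1,u_2,u_3$ be single-block vectors of norm at most $\tau\le2\sqrt D$. Choose $k\ge0$ with $2^k\tau\in(\Omega/8,\Omega/4]$. Applying (3) at the scales $\tau,2\tau,\dots,2^{k-1}\tau$ gives
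$$|\delta_{u_1}\delta_{u_2}\delta_{u_3}g(z)|\le8^{-k}C\sqrt D\,\Omega^2+C\sum_{j<k}8^{-j}4^j\tau^2\le C\frac{\sqrt D\,\tau^3}{\Omega}+C\tau^2\le C\tau^2.\tag{4}$$

*Step 3: mixed second differences.* Fix $u,v$ of norm at most one in distinct blocks $s,t$, and put $\Gamma_\tau(z)=\tau^{-2}\delta_{\tau u}\delta_{\tau v}g(z)$. By (3), $|\Gamma_{2\tau}(z)-\Gamma_\tau(z)|\le C$.

Let $\tau_*$ be the power of two in $[\sqrt D,2\sqrt D)$. Changing one block at a time and using (4), we get $|\Gamma_{\tau_*}(z)-\Gamma_{\tau_*}(0)|\le C$ on $\mathbb B(0,\sqrt D)$. For a power of two $\tau\le1$, we can therefore double the scale up to $\tau_*$, move to the origin, and halve the scale down to $1$. This yields
$$|\Gamma_\tau(z)-\Gamma_1(0)|\le C\log_2(D/\tau)\qquad\text{for }z\in\mathbb B(0,\sqrt D).\tag{5}$$
Smoothness in block $s$ also gives
$$|\langle\nabla g(z+\tau v)-\nabla g(z),u\rangle-\tau\Gamma_\tau(z)|\le\tau.\tag{6}$$

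*Step 4: a bilinear approximation.* The quantity $\Gamma_1(0)$ is symmetric in $u$ and $v$, so assume $s<t$. Let $\xi$ be a random vector in block $t$ whose coordinates are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Since $t\ge2$, we have $\|\xi\|\le\sqrt D$. Let $\sigma$ be the gradient of the log-density at $\xi$. Its coordinates $-\pi\tan(\pi\xi_j/2)$ are independent and centered, with variance $\pi^2$. Define the bilinear form
$$B_{st}(u,v)=-\mathbb E[\langle\nabla g(\xi),u\rangle\langle\sigma,v\rangle].$$

Replacing $\langle\nabla g(\xi),u\rangle$ by $\delta_ug(\xi)$ changes this by at most $\frac12\mathbb E|\langle\sigma,v\rangle|\le\pi/2$. The density vanishes on the boundary of the cube, so integration by parts gives
$$-\mathbb E[\delta_ug(\xi)\langle\sigma,v\rangle]=\mathbb E\langle\nabla\delta_ug(\xi),v\rangle .$$
Since $\delta_ug$ is $2$-smooth in block $t$, the right side is within $1$ of $\mathbb E\,\Gamma_1(\xi)$. By (5),
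$$|B_{st}(u,v)-\Gamma_1(0)|\le C\lambda.\tag{7}$$

*Step 5: conclusion.* Let $P$ be $P_0+\sum_{s<t}B_{st}(z^s,z^t)$ plus the affine function that makes $P(0)=0$ and $\nabla h(0)=0$. Suppose $z'=z+\tau v$, where $\tau\le1$ is a power of two and $v$ lies in block $t$ with $\|v\|\le1$. For $s\ne t$, (5)–(7) give $\|\nabla_sh(z')-\nabla_sh(z)\|\le C\tau\log_2(D/\tau)$. For $s=t$, the difference is at most $\tau$. The general case follows by rounding $\tau$ up to a power of two and changing one block at a time. ∎

## 4 Complexity upper bound

**Theorem 4.1.** *Assume (A.1)–(A.3) and $T\ge1$. Run Algorithm 1 with $r=\epsilon/(4L(1+\sqrt\ell))$. For a suitable $K$, it returns an $\epsilon$-critical point with probability at least $2/3$ using*

- *at most $CnT$ calls, with exact gradients;*
- *at most $C(nD+\sqrt n\,\lambda T)$ calls, with the estimator of Section 2 and a suitable $H$.*

**Remark 4.2.** The iterates lie in the convex hull of $\operatorname{dom}R$. The proof uses (A.2) only within $\|\cdot\|_\infty$-distance $8D\rho\le D^2\sqrt n\,\epsilon/L$ of this set. For constrained problems, local block constants therefore suffice once $\epsilon$ is small.

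*Proof.* Let $K_0=32\Delta/(Lr^2)\le CT$ and $\mathcal E=\sum_{k<K}\|v_k-\nabla F(z_k)\|^2$. We first show that it suffices to have
$$K\ge K_0\qquad\text{and}\qquad\mathbb E\,\mathcal E\le KL^2r^2/320.\tag{8}$$

Under (8), Markov's inequality gives $\mathcal E\le KL^2r^2/32$ with probability at least $9/10$. Work on this event. Summing Lemma 2.2 over the moves begun before index $K$ gives $\sum\|p^t\|^2\le4\Delta/L+4\mathcal E/L^2$. A move occupies at most $2\|p^t\|^2/r^2$ indices. The number of unmarked indices is therefore at most
$$\frac{8\Delta}{Lr^2}+\frac{8\mathcal E}{L^2r^2}\le\frac K2 .$$

At most $K/32$ indices have $\|v_k-\nabla F(z_k)\|>Lr$. At every other marked index, Lemma 2.2 bounds the gradient map by $4L\sqrt\ell\,r+4Lr=\epsilon$. The success probability is thus at least $\frac9{10}\cdot\frac{15}{16}>\frac23$.

With exact gradients, take $K=\lceil K_0\rceil$. For the estimator, let $H$ be the largest power of two not exceeding $\max\{1,\sqrt n/(C_1\lambda)\}$, and let $K$ be the least multiple of $DH$ that is at least $K_0$. If $H=1$, then $\mathcal E=0$. Otherwise Proposition 2.1 gives (8) once $C_1=C_1(\ell)\ge1$ is large. The number of calls is at most $7n(K_0+DH)/H\le C(nD+\sqrt n\lambda T)$. ∎

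## 5 Complexity lower bound

The hard instance is a chain of $N$ stages. Stage $j$ presents a random input $w_j$ for the small blocks, and it is passed by locating a *key* that contains the averaged coupling applied to $w_j$. An algorithm must either query most components again or already know the coupling on a large subspace. This produces the term $nD$.

To obtain the logarithm, we group the stages into *cells* with independent couplings. A logarithmic cutoff lets us switch between these couplings with little curvature inside the blocks.

### 5.1 Construction

**Variables.** Block 1 contains $x_1,\dots,x_N,u\in\mathbb R^d$, which are unconstrained. The other variables are $y=(y_1,\dots,y_q)$, where $q<\ell$ and each $y_\nu$ is a separate block constrained to its unit ball. Let $Y(y)=y_1\otimes\dots\otimes y_q\in\mathbb R^{\bar m}$. The stages $1,\dots,N$ form $N_0$ consecutive cells of size $S$, where
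$$N=N_0S,\qquad1\le S\le\bar m/480 .$$

**Random data.** All of the following are independent.

- The matrices $U_{i,c}\in\mathbb R^{d\times\bar m}$, for $i\le n$ and $c\le N_0$, have i.i.d. $N(0,1/d)$ entries.
- The vectors $\xi_1,\dots,\xi_N\in\mathbb R^d$ have i.i.d. $N(0,1/d)$ entries.
- Each $w_j=(w_{j,1},\dots,w_{j,q})$ consists of independent uniform unit vectors, so $\mathbb E\,Y(w_j)Y(w_j)^\top=I/\bar m$.

Put $\bar U_c=n^{-1/2}\sum_iU_{i,c}$. With probability tending to one as $d\to\infty$,
$$\|U_{i,c}\|,\ \|\bar U_c\|,\ \|\xi_j\|\le2\qquad\text{for all }i,c,j.\tag{9}$$

**Auxiliary functions.** Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac1{32}]$ and $0$ on $[\frac1{16},\infty)$. Fix a smooth nondecreasing $\varphi$ that vanishes near $0$, has $\varphi'\ge1$ on $[\frac1{32},\frac1{16}]$, and is constant on $[\frac18,\infty)$. Set
$$\omega(v)=\sqrt{1+\|v\|^2},\qquad\varpi(u)=\psi(\|u\|/200)\,u,\qquad\mathcal N(b)=\Big(\frac{2b_j^2}{1+\|b\|^2}\Big)_j .$$

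**Gates and keys.** Given $g_1,\dots,g_N\in[0,1]$, let $\mu_c$ be their average over cell $c$. Put $g_0=\mu_0=1$ and $g_{N+1}=\mu_{N_0+1}=0$. Define stage weights and cell weights by
$$\alpha=\mathcal N\big((g_{j-1}(1-g_j)(1-g_{j+1}))_{j=1}^N\big),\qquad\theta=\mathcal N\big((\mu_{c-1}(1-\mu_{c+1}))_{c=1}^{N_0}\big).$$

Suppose $g=(1,\dots,1,0,\dots,0)$ has its first zero at stage $j$, in cell $c$. Then $\alpha$ is the $j$th coordinate vector. Call the corresponding cell weights $\theta^{(j)}$. The argument of $\mathcal N$ has entries $1-\mu_c,\,1,\,\mu_c$ at those of $c-1,c,c+1$ that exist, and zeros elsewhere. Hence $\theta^{(j)}$ is supported on these cells and $\theta^{(j)}_c\ge2/3$.

Now define keys, gates and targets by
$$\kappa_j=\xi_j+\sum_c\theta^{(j)}_c\bar U_cY(w_j),\qquad g_j=\psi(\|x_j-\kappa_j\|),\qquad\tau_j=g_{j+1}\kappa_j+\alpha_j(\varpi(u)+\xi_j).$$
This makes $\alpha$ and $\theta$ functions of $x=(x_1,\dots,x_N)$. Under (9), $\|\kappa_j\|\le6$.

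**Components.** For constants $\beta_1,\beta_2\ge1$ chosen below, let
$$\begin{aligned}F_i={}&\beta_2\sum_j\varphi(\|x_j-\kappa_j\|)+\sum_j\omega(x_j-\tau_j)+\beta_1^2\,\omega\Big(y-\sum_j\alpha_jw_j\Big)\\&+\frac{\beta_1}2\|u\|^2-\beta_1\sqrt n\,\chi(u,y)\sum_c\theta_c\langle u,U_{i,c}Y(y)\rangle .\end{aligned}\tag{10}$$
Averaging over $i$ replaces $\sqrt n\,U_{i,c}$ by $\bar U_c$. We use two types of instance.

- **Type I:** $N_0=1$ and $\chi\equiv1$. Then $\theta\equiv1$.
- **Type II:** $q=1$ and $\chi=\psi(\Lambda^{-1}\ln\varrho^2)$, where $\varrho^2=1+\|u\|^2+\|y\|^2$ and $\Lambda=\Lambda_0+8\ln S$.

The absolute constant $\Lambda_0$ is chosen so that $\chi=1$ for $\varrho^2\le64$ and $\|u\|\|\nabla_u\chi\|\le1/4$ everywhere.

**Derivative bounds.** As a map from the Euclidean norm to the $1$-norm, $\mathcal N$ is bounded by $2$, and its first two derivatives are bounded by absolute constants. The gates depend on disjoint variables and have bounded first and second derivatives. By Cauchy–Schwarz within each cell, $\|\mu'[h]\|\le C\|h\|/\sqrt S$, and also $\|\mu''[h,h]\|_1\le C\|h\|^2/S$. Each $g_j$ or $\mu_c$ enters at most three entries of the relevant argument of $\mathcal N$. The chain rule therefore gives, for unit vectors $h$,
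$$\|\alpha'[h]\|_1,\ \|\alpha''[h,h]\|_1\le C,\qquad\|\theta'[h]\|_1\le\frac C{\sqrt S},\qquad\|\theta''[h,h]\|_1\le\frac CS.\tag{11}$$

### 5.2 Analysis

We first show that an approximately critical point must contain the last key.

**Lemma 5.1 (Critical points).** *There are $\beta_1,\beta_2,\epsilon_0>0$, depending only on $\ell$, with the following property. If (9) holds, $\gamma\le1$, and $z$ is feasible with $\|\mathcal G_\gamma(z)\|\le\epsilon_0$, then $\|x_N-\kappa_N\|\le1/8$.*

*Proof.* In this proof, $C$ is independent of $\beta_1$ and $\beta_2$. Take $\beta_1>35$ large and $\epsilon_0=1/\beta_1$. The gradients of $F$ in $u$ and in each $x_j$ have norm at most $\epsilon_0$. Put $W=\sum_c\theta_c\bar U_c$, so that $\|W\|\le4$.

*The variable $u$.* The second sum in (10) contributes at most $C$ to $\nabla_uF$. Hence
$$\|u-\chi WY(y)-\langle u,WY(y)\rangle\nabla_u\chi\|\le C/\beta_1 .$$
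It follows that $\|u\|\le4+1+C/\beta_1\le6$. Thus $\chi=1$ and $\varpi(u)=u$ near $z$, and
$$\|u-WY(y)\|\le C/\beta_1.\tag{12}$$

*The gates are binary.* By (11), the terms outside the first sum contribute at most $C\beta_1^2$ to $\nabla_{x_j}F$. Choose $\beta_2>C\beta_1^2+1$. Then no distance $\|x_j-\kappa_j\|$ lies in $[\frac1{32},\frac1{16}]$. So every gate is locally constant and equals $0$ or $1$.

*The gates are ordered.* We claim that
$$g_j=0\quad\Longrightarrow\quad\|\tau_j-\kappa_j\|>1/32.\tag{13}$$
Otherwise, put $s=\|x_j-\kappa_j\|>1/16$. Since the gates are locally constant and $\varphi'\ge0$, the derivative of $F$ in $x_j$ along $(x_j-\kappa_j)/s$ is at least
$$\frac{s-1/32}{1+s+1/32}\ge\frac1{35}>\epsilon_0,$$
a contradiction. If $g_j=0$ and $g_{j+1}=1$, then $\tau_j=\kappa_j$, which (13) excludes. Hence $g=(1,\dots,1,0,\dots,0)$.

*No gate is zero.* Suppose the first zero is at $j\le N$. Then $\alpha$ is the $j$th coordinate vector, $\theta=\theta^{(j)}$, and $\tau_j-\kappa_j=u-WY(w_j)$. The gradient $\nabla_yF$ is within $C\beta_1$ of $\beta_1^2\nabla\omega(y-w_j)$, so
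$$\langle\nabla_yF,y-w_j\rangle\ge\beta_1^2\|y-w_j\|^2/C-C\beta_1 .$$

Let $G$ be the $y$-part of $\mathcal G_\gamma(z)$. The point $y-\gamma G$ is the projection of $y-\gamma\nabla_yF$ onto a convex set containing $w_j$. Therefore $\langle\nabla_yF-G,\,y-\gamma G-w_j\rangle\le0$, which gives $\langle\nabla_yF,y-w_j\rangle\le C\beta_1^2\epsilon_0$.

Together, these bounds give $\|y-w_j\|^2\le C/\beta_1$. The map $Y$ is $\sqrt q$-Lipschitz on the feasible set, so (12) yields $\|\tau_j-\kappa_j\|\le C/\sqrt{\beta_1}$. For large $\beta_1$, this contradicts (13). Thus $g_N=1$. ∎

We now fix these constants and bound the curvature.

**Lemma 5.2 (Smoothness and gap).** *Under (9), $\Phi(0)-\inf\Phi\le CN$. Components of Type I are block $C$-smooth. Components of Type II are block $C(1+\sqrt n/\Lambda)$-smooth and jointly $C\sqrt n$-smooth.*

*Proof.* Directly from (10), $\Phi(0)\le CN$. On the feasible set, $F\ge\beta_1(\|u\|^2/2-4\|u\|)\ge-8\beta_1$. This proves the bound on the gap.

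For unit $h$, (11) gives $\sum_j\|\tau_j'[h]\|^2\le C$ and $\sum_j\|\tau_j''[h,h]\|\le C$. The gradient and Hessian of $\omega$ have norm at most one, and the first sum in (10) is separable. So all terms of (10) except the last have a joint Hessian of norm at most $C$. In Type I, the last term is multi-affine.

In Type II, put $\phi_c=\chi\,\langle u,U_{i,c}y\rangle$. We have $\|\nabla\chi\|\le C/(\Lambda\varrho)$ and $\|\nabla^2\chi\|\le C/(\Lambda\varrho^2)$. Also, $\varrho^2\le C\sqrt S$ on the support of $\chi$. Consequently
$$|\phi_c|\le CS^{1/2},\quad\|\nabla\phi_c\|\le CS^{1/4},\quad\|\nabla^2_{uu}\phi_c\|,\|\nabla^2_{yy}\phi_c\|\le C/\Lambda,\quad\|\nabla^2_{uy}\phi_c\|\le C .$$
By (11), the Hessians of $\sum_c\theta_c\phi_c$ in $(x,u)$ and in $y$ have norm at most $C(S^{-1/2}+S^{-1/4}+\Lambda^{-1})\le C/\Lambda$. Its joint Hessian has norm at most $C$. Multiplying by $\beta_1\sqrt n$ finishes the proof. ∎

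The last key is expensive to find.

**Lemma 5.3 (Query bound).** *A deterministic algorithm making fewer than $nN/32$ calls returns a point with $\|x_N-\kappa_N\|\le1/8$ with probability at most $1/10+o(1)$ as $d\to\infty$. The $o(1)$ term is uniform over algorithms.*

*Proof.* We run the algorithm against a simulated oracle that reveals extra information and passes through the stages in order.

*The simulation.* Suppose stage $j$, in cell $c$, is current.

- When the stage starts, reveal $w_j$ and $\xi_j$.
- At a query $(i,z)$, reveal $U_{i,c'}Y(y)$ for all $c'\le c+1$, and $U_{i',c'}^\top u$ for all $i',c'$.
- When the stage ends, reveal $U_{i,c'}Y(w_j)$ for all $i$ and all $c'\le c+1$. These data determine $\kappa_j$.

Let $V_{i,c}$ be the span of the vectors to which $U_{i,c}$ has been applied so far. The stage ends as soon as
$$\sigma_j^2:=\frac1n\sum_i\operatorname{dist}(Y(w_j),V_{i,c})^2<\frac12,$$
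which may happen immediately. The simulation stops if stage $N$ ends.

A query in stage $j$ is answered using (10) with $g_{j'}$ replaced by $0$ and $\varphi(\|x_{j'}-\kappa_{j'}\|)$ replaced by $\varphi(1)$, for all $j'\ge j$. In this function, $\alpha_{j'}\equiv0$ for $j'>j$ and $\theta_{c'}\equiv0$ for $c'>c+1$. Only keys before stage $j$ appear. The answer is therefore determined by the revealed data.

Call a query or output in stage $j$ a *hit* if $\|x_{j'}-\kappa_{j'}\|\le1/8$ for some $j'\ge j$. Until a hit occurs, the simulated answers are the true ones.

*Hits are unlikely.* Let $X$ be the span of the previously queried vectors $u$, so that $\dim X\le nN$. Every revealed matrix product is a linear measurement chosen from the earlier transcript. By induction, conditionally on the transcript, the doubly projected matrices
$$\operatorname{proj}_{X^\perp}\,U_{i,c}\,\operatorname{proj}_{V_{i,c}^\perp}$$
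are distributed as the same projections of fresh independent Gaussian matrices. The rest of each $U_{i,c}$ is known, and the unrevealed pairs $(w_{j'},\xi_{j'})$ remain independent of everything else.

Thus, at a query or output in stage $j$, the projection of $\kappa_j$ onto $X^\perp$ is conditionally an isotropic Gaussian with some mean. Its variance per coordinate is at least $(\theta_c^{(j)})^2\sigma_j^2/d\ge2/(9d)$. For $j'>j$, condition also on the matrices and on $w_{j'}$. Then $\kappa_{j'}$ is Gaussian with covariance $I/d$, because of $\xi_{j'}$.

By Anderson's inequality [1], a ball of given radius has the largest Gaussian mass when it is centered at the mean. In both cases the chance of a hit on a given key is therefore at most
$$\mathbb P\big(\tfrac2{9d}Z\le\tfrac1{64}\big)=o(1),$$
where $Z$ is chi-squared with $d-nN$ degrees of freedom. A union bound over the queries, the output and the keys shows that a hit has probability $o(1)$.

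*Completing the stages is expensive.* Call stage $j$, in cell $c$, *lucky* if it is reached and two conditions hold when it starts:

- at most $nS$ queries have been made in cells $c-1$ and $c$;
- $\sigma_j^2<3/4$.

The spaces $V_{i,c}$ are zero before cell $c-1$. A query adds at most one dimension to one of them, and the end of a stage adds at most one to each. So the first condition implies $\sum_i\dim V_{i,c}\le3nS$. Since $w_j$ is fresh, the conditional mean of $1-\sigma_j^2$ is then at most $3S/\bar m$. By Markov's inequality, a stage is lucky with probability at most $12S/\bar m\le1/40$. Hence, with probability at least $9/10$, at most $N/4$ stages are lucky.

Suppose that this event holds and that all stages end. Let $Q_c$ count the queries made in cells $c-1$ and $c$. At least $N_0/2$ cells contain at most $S/2$ lucky stages. Consider such a cell. A query lowers $\sigma_j^2$ by at most $1/n$. So either $Q_c>nS$, or every stage of the cell that is not lucky takes more than $n/4$ queries. In both cases $Q_c\ge nS/8$.

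Each query is counted in at most two of the $Q_c$. The total number of queries is thus at least $\frac12\cdot\frac{N_0}2\cdot\frac{nS}8=nN/32$, which exceeds the budget. Therefore, with probability at least $9/10-o(1)$, the algorithm stops before stage $N$ ends and no hit occurs. Its true output then has $\|x_N-\kappa_N\|>1/8$. ∎

**Theorem 5.4.** *For $T\ge T_0(\ell)$, we have $\mathcal Q\gtrsim\min\{nT,\ nD+\sqrt n\lambda T\}$.*

*Proof.* Take one of the families above, with block constant $L_0\ge1$. Replace $F_i$ by $(Ls^2/L_0)F_i(\cdot/s)$ and dilate the constraints by $s=L_0\epsilon/(L\epsilon_0)$. The new components are block $L$-smooth, and the gap is at most $CL_0N\epsilon^2/L$. The new gradient map at $z$ is $(\epsilon/\epsilon_0)\mathcal G_{1/(4L_0)}(z/s)$. Take $d$ large, condition on (9), and average over the algorithm's randomness. Lemmas 5.1–5.3 then give a constant $C_2\ge1$ such that
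$$T\ge C_2L_0N\quad\Longrightarrow\quad\mathcal Q\ge nN/32.\tag{14}$$

We first prove
$$\mathcal Q\gtrsim n\min\{T,D\}.\tag{15}$$
Let $\bar m=\prod_{t\ge2}m_t\ge2^{1-\ell}D$. If $\bar m\ge480$, use Type I with $y=(z^2,\dots,z^\ell)$ and $N=S=\lfloor\min\{\bar m/480,\ T/(C_2L_0)\}\rfloor$. This is at least one when $T_0$ is large, and (14) gives (15).

If $\bar m<480$, then $D\le C$ and it suffices to show $\mathcal Q\ge n/3$. Take $R=0$ and $F_i=\frac L2\|z\|^2$. To one uniformly random component, add $\pm2n\epsilon$ times the first coordinate of $z$, with a random sign. The gap is $2\epsilon^2/L\le\Delta$, and the two signs give disjoint sets of $\epsilon$-critical points. With fewer than $n/3$ calls, the altered component is found with probability less than $1/3$. The success probability is then less than $2/3$.

We next prove
$$\mathcal Q\gtrsim\min\{nT,\ \sqrt n\lambda T\}.\tag{16}$$
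Let $m=\max_{t\ge2}m_t$ and use Type II.

- If $m\ge480$, let $y$ be a block of dimension $m$, and take $S=\lfloor m/480\rfloor$. Then $\Lambda\gtrsim\lambda$.
- If $m<480$, place $y\in\mathbb R^{480}$ inside block 1, and take $S=1$. Then $\lambda\le C$, and we use the joint bound of Lemma 5.2.

The components do not depend on unused blocks. In both cases $S\le D$, and we may take $L_0=C(1+\sqrt n/\lambda)$. Put $N_*=T/(C_2L_0)$, so that $nN_*\gtrsim\min\{nT,\sqrt n\lambda T\}$. If $N_*\ge S$, apply (14) with $N=S\lfloor N_*/S\rfloor\ge N_*/2$. Otherwise $N_*\le\min\{T,D\}$, and (15) applies. This proves (16).

The right sides of (15) and (16) add up to at least $\min\{nT,nD+\sqrt n\lambda T\}$. ∎

Theorems 4.1 and 5.4 together prove Theorem 1.1.

## 6 Conclusion

Variance reduction does not require a joint Lipschitz constant. The part of the coupling that block smoothness leaves uncontrolled is multi-affine, and it can be learned during optimization. For every fixed number of blocks, the resulting complexity $\min\{nT,\,nD+\sqrt nT\log D\}$ is optimal up to a constant factor.

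These results concern oracle calls. The estimator stores $O(nm_1D)$ numbers, and we make no claim about its practical speed. The constants are not uniform in $\ell$, and the lower bound needs $m_1$ to be large. It remains open whether less memory suffices, and what the complexity is when all blocks are small.

## Appendix A. Variance Bound

We prove Proposition 2.1. It suffices to treat one *period* of $DH$ indices that begins at a multiple of $DH$, conditionally on the past. All iterates of the period lie in $\mathbb B(a,\rho)$. A draw has *level* $j<J$ if $2^j$ is the largest power of two dividing the index at which it is made.

*Number of calls.* Since $H\le\sqrt n$, we have $n(2^j/H)^{3/2}\ge1$, and so $b_j\le2n\,2^{-3(J-j)/2}$. A period has $D2^{J-j-1}$ indices of level $j$. The number of draws of level $j$ is therefore at most
$$nD\,2^{-(J-j)/2}.\tag{17}$$
There are at most $\frac52nD$ draws in total, each costing two calls. The initial models cost $nD$ calls, and so do the full gradients. A period thus costs at most $7nD$ calls.

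*Reduction to the residuals.* Given everything before a draw, the vector $g-(\nabla F(z_k)-\nabla F(z_{k'}))$ equals $e$ minus its conditional mean. These vectors are martingale differences, so they are orthogonal in $L^2$, and each has second moment at most $\mathbb E\|e\|^2$.

A draw of level $j$ at index $k$ enters the errors of exactly $v_k,\dots,v_{k+2^j-1}$, with weight $1/b_j$. Using $b_j^2\ge n^28^j/H^3$, we obtain
$$\sum_{k\text{ in the period}}\mathbb E\|v_k-\nabla F(z_k)\|^2\le\sum_{\rm draws}\frac{2^j}{b_j^2}\,\mathbb E\|e\|^2\le\frac{H^3r^2}{n^2}\,\mathbb E\sum_{\rm draws}\frac{\|e\|^2}{(2^jr)^2}.\tag{18}$$

*Bounding the residuals.* Let $P_i^\star$ be the multi-affine function that Theorem 3.1 gives for $F_i$ on $\mathbb B(a,\rho)$, and put $h_i=F_i-P_i^\star$. Taking $\tau=\rho$ shows that $\|\nabla h_i\|\le CL\rho\lambda$ on this set. Each of the at most $2D$ vectors (2) for $h_i$ therefore has norm at most $CL\lambda$. Hence the initial models satisfy
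$$\|\mathcal IF_i-P_i^\star\|^2=\|\mathcal Ih_i\|^2\le CDL^2\lambda^2 .$$

At a draw of level $j$, we have $\|z_k-z_{k'}\|\le2^jr$ and $e=\mathcal A(P_i^\star-P_i)+e^\star$, where $e^\star=\nabla h_i(z_k)-\nabla h_i(z_{k'})$. Theorem 3.1 with $\tau=2^jr$ gives
$$\|e^\star\|\le CL\,2^jr\,(2\lambda+J-j).$$
By (1), $\|\mathcal A\|\le C_02^jr$, so Lemma 2.3 applies with $\eta=(C_02^jr)^{-2}$. Telescope it for each component and use (17). For every realization of the draws,
$$\sum_{\rm draws}\frac{\|e\|^2}{(2^jr)^2}\le CnDL^2\lambda^2+CnDL^2\sum_{j<J}2^{-(J-j)/2}(2\lambda+J-j)^2\le CnDL^2\lambda^2 .$$
Substituting this into (18) and dividing by the period length $DH$ proves the proposition. ∎
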